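# Tight Space Thresholds for Near-Additive Spanners in Multi-Pass Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $(1+\epsilon,\beta)$-spanner of an unweighted undirected graph stretches each distance $d$ to at most $(1+\epsilon)d+\beta$. The best additive term $\beta$ for a given number of edges is well understood. Streaming algorithms with the same amount of memory achieve a much larger $\beta$.

We show that this loss is inherent, and we determine it. Fix an integer $k\ge2$ and $\rho\in(\frac1{k+1},\frac1k)$. With $n^{1+\rho}$ bits of space the best additive term is $\Theta(\epsilon^{1-k})$, with or without edge deletions. This holds for every $\epsilon$ between a small inverse power of $n$ and a small constant, and for every pass budget between $C/\epsilon$ and a small power of $n$. All constants depend on $\rho$. Thus the space thresholds in streams are at $n^{1+1/k}$, whereas the thresholds for existence are at $n^{1+1/(2^k-1)}$. The lower bound is unconditional and covers any representation of all-pairs distance estimates. We also show that for large stretch the separation persists: with $\tilde O(n)$ space, polylogarithmically many passes and a polylogarithmic additive term, the multiplicative stretch must be $\Omega(\sqrt{\log n}/\log\log n)$.

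## 1. INTRODUCTION

The distances of a large graph can be stored, approximately, in far less space than the graph itself. An $(\alpha,\beta)$-spanner is a subgraph in which every distance $d$ becomes at most $\alpha d+\beta$. In unweighted graphs, allowing an additive term helps a great deal. There are $(1,6)$-spanners with $O(n^{4/3})$ edges [BKMP10]. For every $k$ there are $(1+\epsilon,O(k/\epsilon)^{k-1})$-spanners with $O_{k,\epsilon}(n^{1+1/(2^{k+1}-1)})$ edges [EP04, TZ06, ABP18]. Abboud, Bodwin and Pettie [ABP18], extending [AB17], proved that this hierarchy is the right one: any encoding of size $n^{1+1/(2^k-1)-\Omega(1)}$ has $\beta=\Omega(\epsilon^{1-k})$.

A small summary is useful for a massive graph only if it can also be found in small space. In the dynamic streaming model of Ahn, Guha and McGregor [AGM12a], the graph is given by a sequence of edge insertions and deletions, which the algorithm may read several times. For multiplicative spanners this model costs almost nothing in space, since $k$ passes and $\tilde O(n^{1+1/k})$ bits give stretch $2k-1$ [AGM12b]. Tradeoffs with fewer passes appear in [KW14, FWY20, FKN21].

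Kapralov and Woodruff [KW14] asked whether additive guarantees, such as constant distortion in $\tilde O(n^{4/3})$ space, also carry over to streams. They settled the case of one pass, where a spanner with additive distortion $n/d$ takes $\tilde\Theta(nd)$ bits. With more passes, near-additive spanners can be built [EZ06, EN19], even with deletions [ET22]. In space $\tilde O(n^{1+\rho})$, the algorithm of Elkin and Trehan [ET22] has $\beta\approx(1/(\rho\epsilon))^{1/\rho}$ and makes $O(\beta)$ passes. The exponent of $1/\epsilon$ is $1/\rho$ here, while spanners of this size exist with exponent about $\log(1/\rho)$.

Known lower bounds do not explain this exponential gap. The bounds for a single distance [GO16, AR20, CKP+21, AHS25] stop at $O(\log n)$ passes. They cannot go much further for approximate distances, because a single source can be handled in near-linear space and polylogarithmically many passes (see [AHS25]). The two-party bound of Fernandez, Woodruff and Yasuda [FWY20] for constant additive distortion is $n^{4/3-o(1)}$, and it comes from the size of the output. This leaves the question of whether enough passes allow a streaming algorithm to work in the space that its output needs.

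**Our results.**

We show that the answer is no, and we find the hierarchy that holds in streams. We begin with the algorithm.

THEOREM 1. *Let $1\le k\le\log n$ be an integer, $1/n\le\epsilon\le1$ and $1/\log n\le\delta\le1$. A $(1+\epsilon,\,5(13/\epsilon)^{k-1})$-spanner of an unweighted graph can be constructed with high probability in the dynamic streaming model, using $O(k/(\delta\epsilon))$ passes and $\tilde O(n^{1+1/(k+1)+\delta}/\epsilon)$ bits of space.*

Taking $\delta=1/\log n$ removes the factor $n^\delta$. The relation between size and distortion is that of the Thorup–Zwick spanner [TZ06]. What is new is the number of passes, which is linear in $1/\epsilon$ rather than proportional to $\beta$ as in [ET22].

Our main result is that this distortion is optimal, even without deletions and with polynomially many passes.

THEOREM 2. *For every integer $k\ge2$ and every $\delta\in(0,1/k)$ there is $\gamma>0$ such that the following holds for all large $n$ and all $n^{-\gamma}\le\epsilon\le\delta/(34k)$. Suppose that a $p$-pass insertion-only algorithm with $S$ bits of space computes $(1+\epsilon,\beta)$-estimates of all distances with probability at least $2/3$, where*
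$$\beta<\left(\frac{\delta}{68k\epsilon}\right)^{k-1}.$$
*Then $pS\ge n^{1+1/k-\delta}$.*

COROLLARY 3. *Fix an integer $k\ge2$ and $\rho\in(\frac1{k+1},\frac1k)$. There are constants $C,\gamma>0$ such that the following holds for large $n$, $n^{-\gamma}\le\epsilon\le1/C$ and $C/\epsilon\le p\le n^{2\gamma}$. The best $\beta$ for which a $(1+\epsilon,\beta)$-spanner can be constructed in $p$ passes and $n^{1+\rho}$ bits is $\Theta_\rho(\epsilon^{1-k})$. This is true in both insertion-only and dynamic streams.*

The table compares the two hierarchies. Each entry suffices up to factors polynomial in $\log n$ and $1/\epsilon$, and any smaller exponent fails once $\epsilon$ is small enough. The last column is for polylogarithmically many passes and constant $\epsilon$.

| additive term | size of the summary [ABP18] | streaming space (this paper) |
|---|---|---|
| $O(1)$ | $n^{4/3}$ | $n^{3/2}$ |
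| $O(1/\epsilon)$ | $n^{8/7}$ | $n^{4/3}$ |
| $O(1/\epsilon^2)$ | $n^{16/15}$ | $n^{5/4}$ |
| $O(1/\epsilon^{k-1})$ | $n^{1+1/(2^{k+1}-1)}$ | $n^{1+1/(k+1)}$ |

The first row addresses the question of [KW14]: constant additive distortion in $\tilde O(n^{4/3})$ space needs $n^{1/6-o(1)}$ passes. Our proof bounds two-party communication, so this row also gives the exponent $3/2$ conjectured in [FWY20].

One might hope to avoid the loss by accepting a larger multiplicative stretch. Spanners with $O(n^{1+1/k}+kn)$ edges and guarantee $(O(\log k),O(k))$ exist [CL26], and so do spanners of similar size with constant stretch and $\beta=\mathrm{poly}(k)$ [BP20]. Our last theorem shows that streams cannot match these either.

THEOREM 4. *Let $\alpha\ge1$, $\beta\ge0$ and $K\ge2$. Suppose that a $p$-pass insertion-only algorithm with $S$ bits of space computes $(\alpha,\beta)$-estimates of all distances in $n$-vertex graphs with probability at least $2/3$. If $pS\le Kn$, then*
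$$\alpha^2\cdot\log(\alpha+\beta+1)\cdot\log\big(K(\alpha+\beta+1)\big)=\Omega(\log n),$$
*where the implied constant is absolute.*

For fixed $k$ and large $n$, the condition $pS\le n^{1+1/k}$ therefore forces $\alpha+\beta+1\ge2^{\Omega(k/\alpha^2)}$. For $\alpha\ge2$ our algorithm achieves $\beta=\alpha2^{O(k/\alpha)}$ (Remark 13). So the additive term is $2^{\Theta(k)}$ for every constant stretch $\alpha\ge2$, although we do not determine the dependence on $\alpha$. If $K$ and $\beta$ are polylogarithmic, the theorem gives $\alpha=\Omega(\sqrt{\log n}/\log\log n)$. In contrast, $O(n\log n)$ edges suffice for an $(O(\log\log n),O(\log n))$-spanner [CL26].

**Our techniques.**

The graphs of [AB17, ABP18] are unions of designated shortest paths, each of which is indispensable on its own. An outer level of their recursion has to specify exactly which inner path is used, and the exponent doubles at each level as a result.

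We let designated paths with the same direction substitute for each other. The graph may then have a very sparse spanner, but deciding whether any designated path is intact is a set disjointness problem. An outer level now has to enforce only the direction, so every level costs the same factor in the number of vertices. The difficulty is that enforcement needs long subdivided edges, and we cannot afford one for each direction at each vertex. We resolve this by checking a direction one digit at a time.

The geometrically growing edge lengths are taken from [ABP18]. Directions on a sphere and hyperplane constraints come from the constructions of Behrend, Ruzsa–Szemerédi and Hesse [Beh46, RS78, Hes03].

The algorithm follows the sample-and-reweight approach of [Cla95, Ass24]. From the single-source algorithm of Assadi, Hoppenworth and Sundaresan [AHS25] we take the ideas of averaging over rounds and of repairing violated edges with a multiplicative spanner. To handle all pairs, we observe that the Thorup–Zwick tables of a graph describe a *supergraph* with almost the same distances.

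**Organization.**

Section 2 fixes notation and states the two results that we use as black boxes. Section 3 presents the algorithm. Section 4 proves Theorem 2 and Corollary 3, and Section 5 proves Theorem 4.

## 2. PRELIMINARIES

Input graphs are unweighted and undirected, on a known set $V$ of $n$ vertices. We write $d_G$ for distance in $G$. Logarithms are in base 2, and $\tilde O$ hides powers of $\log n$. In a dynamic stream, edge multiplicities are nonnegative and polynomially bounded, and $G$ consists of the pairs whose final multiplicity is positive. In an insertion-only stream each edge appears once. The output is computed from the final memory state (see Remark 17 for other conventions).

DEFINITION 5 (ESTIMATES AND SPANNERS). *A function $\hat d$ gives $(\alpha,\beta)$-estimates for $G$ if $d_G(u,v)\le\hat d(u,v)\le\alpha d_G(u,v)+\beta$ for all $u,v\in V$. A subgraph $H$ of $G$ is an $(\alpha,\beta)$-spanner if $d_H$ gives such estimates.*

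THEOREM 6 ($\ell_0$-SAMPLING, [JST11]). *For every constant $C$ there is a linear sketch of $O(\log^3n)$ bits with the following property, for integer vectors whose dimension and entries are polynomial in $n$. Its output is within total variation distance $n^{-C}$ of a uniformly random element of the support, or of the answer "empty" if the vector is zero.*

In $t$-player set disjointness, player $i$ holds a subset $X_i$ of a universe of size $N$. In the *disjoint case* the sets are pairwise disjoint. In the *intersecting case* they have one common element and are otherwise pairwise disjoint.

THEOREM 7 ([KS92] for $t=2$; [Gro09, Jay09]). *Any randomized blackboard protocol that distinguishes the two cases with probability at least $2/3$ communicates $\Omega(N/t)$ bits.*

Both lower bounds use this through the usual simulation.

CLAIM 8. *Suppose that each player turns its set into a set of edges on $V$, that these edge sets are disjoint, and that $G$ is their union. Suppose also that there are a number $L$ and a fixed list of vertex pairs such that*

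1. *in the intersecting case, some listed pair is at distance at most $L$ in $G$;*
2. *in the disjoint case, every listed pair is at distance greater than $\alpha L+\beta$.*

*Then any $p$-pass, $S$-bit insertion-only algorithm that computes $(\alpha,\beta)$-estimates with probability at least $2/3$ has $pS=\Omega(N/t^2)$.*

PROOF. In each pass the players insert their edges in turn and post the memory state. This takes at most $ptS$ bits. The last player then checks whether some listed pair has an estimate of at most $\alpha L+\beta$. □

## 3. NEAR-ADDITIVE SPANNERS IN FEW PASSES

We first give an offline procedure that summarizes a graph $F$ by a sparse subgraph and a succinctly described supergraph. We then apply it to one sample of the input in each pass.

### 3.1 Basic algorithm

**Constructing the table.**

We use the bunches of Thorup and Zwick [TZ05]. Let $A_0=V$ and $A_{k+1}=\emptyset$. For $1\le i\le k$, let $A_i$ contain each element of $A_{i-1}$ independently with probability $n^{-1/(k+1)}$. The vertices of $A_i\setminus A_{i+1}$ have *level* $i$. Put $r_i(v)=d_F(v,A_i)$, which may be infinite. A vertex $w$ of level $i$ belongs to the *bunch* $B(v)$ if $d_F(v,w)<r_{i+1}(v)$.

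The *table* $T$ records the levels, the values $r_i(v)$, the bunches, and the distances $d_F(v,w)$ for $w\in B(v)$. The subgraph $F_T\subseteq F$ contains, for each $v$ and each $w\in B(v)\setminus\{v\}$, the first edge of a shortest path from $v$ to $w$.

CLAIM 9. *The expectation of $\sum_v|B(v)|$ is at most $(k+1)n^{1+1/(k+1)}$. Moreover, $d_{F_T}(v,w)=d_F(v,w)$ whenever $w\in B(v)$.*

PROOF. For $i<k$, sort $A_i$ by distance from $v$. The level-$i$ members of $B(v)$ come before every element of $A_{i+1}$, so their expected number is at most $n^{1/(k+1)}$. For $i=k$ the same bound holds because $\mathbf E|A_k|=n^{1/(k+1)}$.

Now let $w\in B(v)\setminus\{v\}$ have level $i$, and let $(v,v')$ be the edge chosen for $w$. Then
$$d_F(v',w)=d_F(v,w)-1<r_{i+1}(v)-1\le r_{i+1}(v').$$
Hence $w\in B(v')$, and the second assertion follows by induction on the distance. □

We resample the sets $A_i$ until $\sum_v|B(v)|\le2(k+1)n^{1+1/(k+1)}$. This also bounds the number of edges of $F_T$. Every table can then be encoded in $b=O(kn^{1+1/(k+1)}\log n)$ bits, where we take $b\ge n$.

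**The closure of a table.**

For a vertex $w$ of level $i$, define
$$\varphi_w(v)=\min\{d_F(v,w),\,r_{i+1}(v)\}.$$
The table determines $\varphi_w$: it is the recorded distance if $w\in B(v)$, and $r_{i+1}(v)$ otherwise. The *closure* $\mathrm{cl}(T)$ is the graph of all pairs $\{u,v\}$ such that
$$\psi(u)\le\psi(v)+1\quad\text{and}\quad\psi(v)\le\psi(u)+1$$
for every function $\psi$ among the $r_i$ and the $\varphi_w$. It depends only on $T$. Distance functions of $F$ and their minima satisfy these inequalities on the edges of $F$, so
$$F_T\subseteq F\subseteq\mathrm{cl}(T).$$
We show that a stretch analysis in the style of [TZ06] applies to every walk in the closure.

CLAIM 10. *Let $x,y$ be joined by a walk of length $s$ in $\mathrm{cl}(T)$, and let $0\le i\le k$. If $r_i(x)\le a$ and $r_{i+1}(y)>a+s$, then $d_{F_T}(x,y)\le s+2a$.*

PROOF. We have $r_{i+1}(x)\ge r_{i+1}(y)-s>a$. So a vertex $w\in A_i$ nearest to $x$ has level $i$, lies in $B(x)$, and satisfies $\varphi_w(x)\le a$. It follows that $\varphi_w(y)\le a+s<r_{i+1}(y)$. This means that $w\in B(y)$ and $d_F(y,w)\le a+s$. Apply Claim 9 to $(x,w)$ and $(y,w)$. □

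LEMMA 11. *If $u,v$ are joined by a walk of length $d$ in $\mathrm{cl}(T)$, then for every $\lambda>0$*
$$d_{F_T}(u,v)\le(1+\lambda)d+\lambda(1+4/\lambda)^k.$$
*If $d=1$, then also $d_{F_T}(u,v)\le4k+1$.*

PROOF. Define $a_0=0$, $s_i=\lfloor2a_i/\lambda\rfloor+1$ and $a_{i+1}=a_i+2s_i$. Then $2a_i\le\lambda s_i$. Also $a_{i+1}\le(1+4/\lambda)a_i+2$, which gives $2a_k\le\lambda(1+4/\lambda)^k$.

We cut the walk into segments, starting from $u$. At the current vertex $x$, let $i\le k$ be the largest index with $r_i(x)\le a_i$. It exists because $r_0(x)=0$.

- If $i=k$, the segment is the rest of the walk. Its last vertex $y$ has $r_{k+1}(y)=\infty$.
- If $i<k$, the segment consists of the next $s_i$ steps, or of all remaining steps if there are fewer. If it has $s$ steps and ends at $y$, then $r_{i+1}(y)>a_{i+1}-s\ge a_i+s$.

In both cases Claim 10 replaces a segment of $s$ steps by a path in $F_T$ of length at most $s+2a_i$. Every segment except the last has $s=s_i$, so its replacement has length at most $(1+\lambda)s$. The last segment adds at most $2a_k$. This proves the first bound.

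For the second, take $\lambda>4k$. Then $a_i=2i$ for $i\le k$, and there is only one segment. □

### 3.2 Streaming implementation

Each pass produces a table. The *rank* of a vertex pair is the number of tables computed so far whose closure does not contain it. The rank of an updated pair can be computed from the stored tables, and it does not change during a pass. The edges of a given rank therefore form a dynamic stream of their own. Set
$$c=\lceil2/\delta\rceil,\qquad p=c+\lceil12kc/\epsilon\rceil,\qquad\eta=n^{-\delta}/p,\qquad M=\lceil4b/\eta\rceil.$$

**Algorithm 1** Construction of a near-additive spanner

```
1: H ← ∅
2: for r = 1 to p do
3:     for j = 0 to c−1 do                          ▷ During pass r
4:         maintain M fresh ℓ0-samplers for the edges of rank j
5:     F ← H ∪ {all sampled edges}                  ▷ After pass r
6:     compute a table T of F and store it as T_r
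7:     H ← H ∪ F_T
8: return H
```

The total number of samplers is polynomial in $n$. So with high probability every sampled pair is an edge of $G$, and $H\subseteq G$.

LEMMA 12. *With high probability, each edge of $G$ lies outside $\mathrm{cl}(T_r)$ for at most $c-1$ values of $r$.*

PROOF. Fix a pass $r$ and a rank $j<c$, and condition on the earlier passes. Let $E_j$ be the set of edges of $G$ of rank $j$. Call a table *bad* if its closure misses more than $\eta|E_j|$ of these edges.

For a fixed bad table, the missed edges form a fraction of $E_j$ that is at least $\max\{\eta,n^{-2}\}$. By Theorem 6, each sampler returns one of them with probability at least $\eta/2$. So all $M$ samples avoid them with probability at most $e^{-2b}$. There are at most $2^b$ tables. Hence, except with probability $2^{-b}$, the closure of every bad table misses a sampled edge. All sampled edges lie in $F\subseteq\mathrm{cl}(T_r)$, so $T_r$ is not bad. With high probability this holds for all $r$ and $j$.

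Let $m_j$ be the number of edges whose final rank is at least $j$. For $j<c$, at most $\eta m_j$ edges move from rank $j$ to rank $j+1$ in any one pass. Thus $m_{j+1}\le p\eta m_j=n^{-\delta}m_j$. Since $m_0<n^2$, we get $m_c<1$. □

**Proof of Theorem 1:** By Lemma 12, every edge of $G$ lies in one of the first $c$ closures. By Lemma 11, after $c$ passes its endpoints are at distance at most $4k+1$ in $H$. For $r>c$, these short paths belong to the graph $F$ of pass $r$, and hence to $\mathrm{cl}(T_r)$.

Take a shortest path of length $d$ between $u$ and $v$ in $G$. By Lemma 12 and averaging, there is an $r>c$ for which at most $cd/(p-c)\le\epsilon d/(12k)$ of its edges lie outside $\mathrm{cl}(T_r)$. Replace each of them by a path of length at most $4k+1$. The result is a walk in $\mathrm{cl}(T_r)$ of length at most $(1+\epsilon/3)d$. Lemma 11 now gives, for every $\lambda>0$,
$$d_H(u,v)\le(1+\lambda)(1+\epsilon/3)\,d+\lambda(1+4/\lambda)^k.\tag{1}$$
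For $\lambda=\epsilon/3$ the coefficient of $d$ is at most $1+\epsilon$. The additive term is $(\lambda+4)(1+12/\epsilon)^{k-1}\le5(13/\epsilon)^{k-1}$.

The tables and $H$ take $O(pb)$ bits. The samplers of one pass take $O(cM\log^3n)$ bits, and this space is reused. A table is computed by breadth-first searches in the stored graph $F$, one source at a time. Since $c,k=O(\log n)$, the total is $\tilde O(n^{1+1/(k+1)+\delta}/\epsilon)$. □

REMARK 13. *For $\alpha\ge2$, apply (1) with $\epsilon=1$, $\delta=1/\log n$ and $\lambda=3\alpha/4-1\ge\alpha/4$. This gives an $(\alpha,\alpha e^{16k/\alpha})$-spanner in $O(k\log n)$ passes and $\tilde O(n^{1+1/(k+1)})$ bits.*

## 4. LOWER BOUNDS FOR NEAR-ADDITIVE SPANNERS

In this section we prove Theorem 2 by a reduction from two-player disjointness. The construction has integer parameters $k\ge2$, $D\ge4$, $m\ge1$ and $\ell\ge1$.

The graph describes the runs of a short program on $k$ registers. A run has a *direction* with $D$ digits, and it repeatedly adds these digits to the registers. The direction is not stored in the state, so many runs pass through a typical vertex. Register $j$ will force a short path to use the correct digits at certain instructions. Those instructions in turn fix the boundary conditions for register $j-1$.

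### 4.1 The graph

CLAIM 14. *Let $\mu=m^{D-2}/D$. There are an integer $\sigma$ and a set $U\subseteq\{1,\dots,m\}^D$ with $|U|\ge\mu$ such that:*

1. *For $u,u'\in U$ we have $\langle u,u'\rangle\le\sigma$, with equality if and only if $u=u'$.*
2. *For $u\in U$, the set $Z(u)=\{z\in\{-m,\dots,m\}^D:\langle z,u\rangle=0\}$ has at least $\mu$ elements.*

PROOF. The squared norm takes at most $Dm^2$ values on $\{1,\dots,m\}^D$. Let $\sigma$ be the most frequent value and $U$ its preimage. Part 1 follows from $\|u-u'\|^2=2\sigma-2\langle u,u'\rangle$. The function $\langle\cdot,u\rangle$ also takes at most $Dm^2$ values on this cube, so it is constant on some set of at least $\mu$ points. Subtracting one of these points from each of them proves part 2. □

**The program.**

A *state* is an array $y=(y_{j,t})$, for $1\le j\le k$ and $1\le t\le D$, of *cells* $y_{j,t}\in\mathbb Z^D$. The cells with first index $j$ form *register $j$*. Each instruction has a weight and touches certain cells:

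- The instructions $\mathsf A$ and $\mathsf B$ have weight 1 and touch every cell of register 1.
- For $2\le j\le k$, the instruction $\mathsf M_{j,t}$ has weight $\ell^{j-1}$ and touches only the cell $(j,t)$.

Let $\Sigma_j$ be the sequence $\mathsf M_{j,1},\dots,\mathsf M_{j,D}$, which we call a *stage*. Define
$$\Pi_1=\mathsf A\,\mathsf B,\qquad\Pi_j=\Sigma_j\,\Pi_{j-1}\,\Sigma_j\,\Pi_{j-1}\cdots\Pi_{j-1}\,\Sigma_j,$$
with $\ell$ copies of $\Pi_{j-1}$ and $\ell+1$ copies of $\Sigma_j$. Note that $\Pi_j$ touches only registers $1,\dots,j$.

The total weight $L_j$ of $\Pi_j$ satisfies $L_1=2$ and $L_j=\ell L_{j-1}+(\ell+1)D\ell^{j-1}$. Therefore
$$L:=L_k=\ell^{k-1}\big(2+(k-1)D(\ell+1)\big)\le2kD\ell^k.\tag{2}$$
Let $I\le L$ be the number of instructions in $\Pi_k$. For a *position* $i\in\{0,\dots,I\}$, let $c_i(j,t)$ be the number of instructions among the first $i$ that touch the cell $(j,t)$.

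**Routes.**

A *route* is specified by a direction $a=(a_1,\dots,a_D)\in U^D$ and an initial state $z$ with $z_{j,t}\in Z(a_t)$ for all $j,t$. At position $i$ it visits the *node* $(i,y)$, where
$$y_{j,t}=z_{j,t}+c_i(j,t)\,a_t.$$
By Claim 14, the number of routes is
$$N\ge\mu^{(k+1)D}.\tag{3}$$
We will use two properties, both immediate from the definition.

**(R1)** A route is determined by its direction and any one of its nodes.

**(R2)** Every node $(i,y)$ of a route with direction $a$ satisfies $\langle y_{j,t},a_t\rangle=c_i(j,t)\,\sigma$ for all $j,t$.

A *link* is a pair of consecutive nodes of a route. A pair that lies on several routes counts as one link. A link between positions $i-1$ and $i$ belongs to the $i$-th instruction and has the weight of that instruction.

**The players' edges.**

Alice and Bob hold sets $X$ and $Y$ of routes. The graph $G(X,Y)$ contains all nodes of all routes, together with

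- every link that belongs to an instruction $\mathsf M_{j,t}$, subdivided into a path whose length is its weight;
- the $\mathsf A$-links of the routes in $X$;
- the $\mathsf B$-links of the routes in $Y$.

Alice inserts the edges of the first two kinds and Bob inserts those of the third. The graph is simple and unweighted, and its vertex set does not depend on $X$ or $Y$.

We now count the vertices. Every coordinate of a node lies between $-m$ and $(L+1)m$, so it takes at most $3Lm$ values. Thus there are at most $(3Lm)^{kD^2}$ nodes at each position. A link of $\mathsf M_{j,t}$ is determined by its first node and by the element of $U$ that it adds. Hence at most $m^D$ subdivided links start at any node, however many routes pass through it. The vertices fall into $L+1$ layers according to their weighted position, which gives
$$|V(G(X,Y))|\le(L+1)\,m^D\,(3Lm)^{kD^2}.\tag{4}$$

### 4.2 Distances between the ends of a route

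A shortest path between two nodes traverses each subdivided link completely or not at all. We may therefore treat it as a walk along links. The *backward weight* of such a walk is the total weight of the traversals that decrease the position.

Call a node $(i,y)$ *$(j,a)$-aligned* if $\langle y_{j,t},a_t\rangle=c_i(j,t)\,\sigma$ for every $t$.

LEMMA 15. *Suppose that $X\cap Y=\emptyset$. Let $1\le j\le k$ and $a\in U^D$, and fix an occurrence of $\Pi_j$ in $\Pi_k$. Let $W$ be a walk in $G(X,Y)$ from the first position of this occurrence to its last position, using only links of this occurrence. If both ends of $W$ are $(j,a)$-aligned, then $W$ has backward weight at least $\ell^{j-1}$.*

PROOF. We use induction on $j$.

**Base: $j=1$.** Suppose that $W$ never goes backward. Then it consists of an $\mathsf A$-link of a route $P'\in X$ followed by a $\mathsf B$-link of a route $P''\in Y$. Let $a'$ and $a''$ be the directions of these routes.

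The walk adds $a'_t+a''_t$ to the cell $(1,t)$, and the count of this cell grows by 2. Since both ends are aligned, $\langle a'_t+a''_t,a_t\rangle=2\sigma$ for every $t$. Claim 14 gives $a'=a''=a$. The two routes also share the middle node of $W$, so $P'=P''$ by (R1). This contradicts $X\cap Y=\emptyset$.

**Inductive step: $j-1\to j$.** If $W$ goes backward along a link of one of the $\ell+1$ stages $\Sigma_j$, then that traversal has weight $\ell^{j-1}$ and we are done. Assume that it does not. The links of an instruction separate the earlier positions from the later ones, so $W$ crosses each instruction of these stages exactly once. Hence $W$ runs straight through each stage, and between consecutive stages it stays inside one copy of $\Pi_{j-1}$.

Fix $t$. Within $\Pi_j$, the cell $(j,t)$ is touched only by the $\ell+1$ instructions $\mathsf M_{j,t}$. Let $u_0,\dots,u_\ell\in U$ be the vectors that $W$ adds at these instructions. Since both ends of $W$ are $(j,a)$-aligned,
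$$\sum_{q=0}^{\ell}\langle u_q,a_t\rangle=(\ell+1)\sigma.$$
By Claim 14, $u_q=a_t$ for every $q$.

So each $\mathsf M_{j,t}$-link of $W$ lies on some route whose direction has $t$-th digit $a_t$. Apply (R2) to that route and to the cell $(j-1,t)$. It shows that both ends $(i,y)$ of the link satisfy
$$\langle y_{j-1,t},a_t\rangle=c_i(j-1,t)\,\sigma.$$
A stage $\Sigma_j$ does not touch register $j-1$, so neither side of this equation changes while $W$ runs through the stage. The stage contains an instruction for every $t$. Therefore the first and last nodes of $W$ in each stage are $(j-1,a)$-aligned.

The inductive hypothesis now applies to each of the $\ell$ parts of $W$ between consecutive stages. Their backward weights add up to at least $\ell\cdot\ell^{j-2}$. □

LEMMA 16. *If a route belongs to $X\cap Y$, then its ends are at distance at most $L$ in $G(X,Y)$. If $X\cap Y=\emptyset$, then the ends of every route are at distance at least $L+2\ell^{k-1}$.*

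PROOF. In the first case the whole route is present.

In the second case, consider any walk along links between the ends of a route with direction $a$. It crosses each instruction forward once more than backward. So its length is $L$ plus twice its backward weight. Both of its ends are $(k,a)$-aligned by (R2), and Lemma 15 applies with $j=k$. □

### 4.3 Setting parameters

**Proof of Theorem 2:** Set
$$D=\lceil16/\delta\rceil,\qquad m=\Big\lfloor n^{\frac1{kD(D+2)}}\Big\rfloor,\qquad\ell=\Big\lfloor\frac1{2kD\epsilon}\Big\rfloor,\qquad\gamma=\frac1{2k^2D^2(D+2)}.$$
We have $D\le17/\delta$, so $\epsilon\le\delta/(34k)\le1/(2kD)$. It follows that $\ell\ge1$ and
$$\frac{\delta}{68k\epsilon}\le\frac1{4kD\epsilon}\le\ell\le n^\gamma.$$

*The graph fits on $n$ vertices.* By (2), $3L\le6kDn^{k\gamma}$. Since $m^{1/D}=\Theta(n^{2k\gamma})$, we have $3L\le m^{1/D}$ for large $n$. By (4), the number of vertices is then at most
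$$m^{1+D+kD^2+kD}\le m^{kD(D+2)}\le n.$$
We add isolated vertices to reach exactly $n$.

*There are many routes.* For large $n$ we have $\mu\ge(2m)^{D-3}$ and $2m\ge n^{1/(kD(D+2))}$. By (3),
$$N\ge n^{(1+\frac1k)\frac{D-3}{D+2}}\ge n^{1+\frac1k-\frac8D}\ge n^{1+\frac1k-\frac\delta2}.$$

*The estimates distinguish the two cases.* By (2), $\epsilon L\le2kD\epsilon\,\ell^k\le\ell^{k-1}$. The hypothesis on $\beta$ gives $\beta<\ell^{k-1}$. Thus
$$(1+\epsilon)L+\beta<L+2\ell^{k-1}.$$
By Lemma 16, Claim 8 applies with two players, where the listed pairs are the ends of the routes. We conclude that $pS=\Omega(N)$, which exceeds $n^{1+1/k-\delta}$ for large $n$. □

**Proof of Corollary 3:** Let $\delta=\frac14\min\{\rho-\frac1{k+1},\frac1k-\rho\}$. Let $\gamma$ be the smaller of $\delta$ and the constant in Theorem 2, and take $C$ large enough.

Theorem 1 gives $\beta=O(\epsilon^{1-k})$ in at most $C/\epsilon$ passes. Its space is $\tilde O(n^{1+1/(k+1)+2\delta})\le n^{1+\rho}$. Conversely, any algorithm within the stated budget has $pS\le n^{1+\rho+2\delta}<n^{1+1/k-\delta}$. Theorem 2 then gives $\beta=\Omega(\epsilon^{1-k})$. □

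REMARK 17. *The proof has a factor $n^{\delta/2}$ to spare, so Theorem 2 also holds under two other output conventions. First, each individual estimate need only be correct with probability $2/3$, since the players can take medians over $O(\log n)$ independent copies. Second, a spanner with at most $n^{1+1/k-\delta}$ edges may be written to a write-only tape that is not counted as space, since Alice can send her part of the tape to Bob.*

## 5. LOWER BOUNDS FOR LARGE STRETCH

In this section we prove Theorem 4. In Section 4 a broken route was guaranteed to cost only a small fraction of its length. We now need it to cost many times its length.

We place random line segments in a high-dimensional torus and give each edge of a segment to a different player. In the disjoint case a path has to switch to a new random segment after every step. Such a path moves slowly in any fixed direction, even if it is chosen optimally.

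Let $g\ge2$, $L\ge16g$ and $\Delta\ge1$ be integers, and set
$$h=\lceil8g^2\ln(2L\Delta)\rceil,\qquad q=(g+1)L+1.$$

LEMMA 18. *There is a family of at least $\Delta q^h/2$ edge-disjoint paths of length $L$ on $q^h$ vertices with the following property. In any graph formed by taking at most one edge from each path, the two ends of every path in the family are at distance greater than $gL$.*

PROOF. The vertex set is $\mathbb Z_q^h$. A *line* is a pair $(y,v)\in\mathbb Z_q^h\times\{-1,1\}^h$, viewed as the path $y,y+v,\dots,y+Lv$. Each edge lies on at most $2L$ lines. Select each line independently with probability $\pi=\Delta/2^h$. The choice of $h$ ensures that $2L^2\pi\le1/4$.

Call a walk *rainbow* if its edges can be assigned to distinct selected lines that contain them. A selected line $P=(y,v)$ is *bad* if it shares an edge with another selected line, or if its ends are joined by a rainbow walk of length at most $gL$. Condition on $P$ being selected. The first event has probability at most $2L^2\pi\le1/4$.

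For the second event, consider a walk from $y$ to $y+Lv$ with steps $w_1,\dots,w_s\in\{-1,1\}^h$, where $s\le gL$. Each coordinate of $\sum_iw_i-Lv$ is divisible by $q$ and has absolute value less than $q$. So $\sum_iw_i=Lv$ holds over the integers. By Hoeffding's inequality, applied in each of the $h$ coordinates, the number of such step sequences is at most
$$2^{hs}e^{-hL^2/(2s)}\le2^{hs}e^{-hL/(2g)}.$$
Each sequence has at most $(2L)^s$ assignments to distinct lines. At most one line of an assignment is $P$, so all of its lines are selected with conditional probability at most $\pi^{s-1}\le2^h\pi^s$. The second event therefore has probability at most
$$\sum_{s=1}^{gL}(2L\Delta)^s\,2^he^{-hL/(2g)}\le2\,e^{hL/(8g)}\,2^he^{-hL/(2g)}\le2^{h+1}e^{-6h}\le\frac14.$$
The first inequality uses the definition of $h$, and the second uses $L\ge16g$.

The expected number of selected lines that are not bad is thus at least $\frac12\pi2^hq^h=\Delta q^h/2$. Fix an outcome with at least this many, and let them be the family. They are edge-disjoint. In a graph that takes at most one edge from each of them, every simple path is rainbow. This gives the distance bound. □

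**Proof of Theorem 4:** Let $g=\lceil\alpha\rceil+1$, $L=\max\{\lceil\beta\rceil,16g\}$ and $\Delta=\lceil C_0KL^2\rceil$, where $C_0$ is a large absolute constant. Then $\alpha L+\beta\le gL$.

Suppose that $n\ge q^h$. Take $\lfloor n/q^h\rfloor$ vertex-disjoint copies of the family in Lemma 18, and add isolated vertices to reach $n$. This gives $N\ge\Delta n/4$ edge-disjoint paths, which we use as the universe for $L$-player disjointness. Player $i$ inserts the $i$-th edge of every path in $X_i$.

In the intersecting case the common path is present, so its ends are at distance at most $L$. In the disjoint case each path contributes at most one edge, so the ends of every path are at distance greater than $gL$. Claim 8 gives
$$pS=\Omega(N/L^2)=\Omega(C_0Kn).$$
For large enough $C_0$ this contradicts $pS\le Kn$.

Hence $\log n<h\log q$. Since $g=O(\alpha)$ and $L=O(\alpha+\beta)$, we have $\log q=O(\log(\alpha+\beta+1))$ and $h=O(\alpha^2\log(K(\alpha+\beta+1)))$. The theorem follows. □

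## 6. REFERENCES

[AB17] A. Abboud and G. Bodwin. The 4/3 additive spanner exponent is tight. *J. ACM*, 64(4), 2017.

[ABP18] A. Abboud, G. Bodwin, and S. Pettie. A hierarchy of lower bounds for sublinear additive spanners. *SIAM J. Comput.*, 47(6), 2018.

[AGM12a] K. J. Ahn, S. Guha, and A. McGregor. Analyzing graph structure via linear measurements. *SODA*, 2012.

[AGM12b] K. J. Ahn, S. Guha, and A. McGregor. Graph sketches: sparsification, spanners, and subgraphs. *PODS*, 2012.

[AHS25] S. Assadi, G. Hoppenworth, and J. Sundaresan. Better bounds for semi-streaming single-source shortest paths. arXiv:2507.17841, 2025.

[AR20] S. Assadi and R. Raz. Near-quadratic lower bounds for two-pass graph streaming algorithms. *FOCS*, 2020.

[Ass24] S. Assadi. A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. *SOSA*, 2024.

[Beh46] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA*, 32(12), 1946.

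[BKMP10] S. Baswana, T. Kavitha, K. Mehlhorn, and S. Pettie. Additive spanners and $(\alpha,\beta)$-spanners. *ACM Trans. Algorithms*, 7(1), 2010.

[BP20] U. Ben-Levy and M. Parter. New $(\alpha,\beta)$ spanners and hopsets. *SODA*, 2020.

[CKP+21] L. Chen, G. Kol, D. Paramonov, R. Saxena, Z. Song, and H. Yu. Almost optimal super-constant-pass streaming lower bounds for reachability. *STOC*, 2021.

[CL26] S. Chechik and G. Lifshitz. $(\alpha,\beta)$ spanners and hybrid spanners with nearly tight bounds. arXiv:2609.39617, 2026.

[Cla95] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

[EN19] M. Elkin and O. Neiman. Efficient algorithms for constructing very sparse spanners and emulators. *ACM Trans. Algorithms*, 15(1), 2019.

[EP04] M. Elkin and D. Peleg. $(1+\epsilon,\beta)$-spanner constructions for general graphs. *SIAM J. Comput.*, 33(3), 2004.

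[ET22] M. Elkin and C. Trehan. $(1+\epsilon)$-approximate shortest paths in dynamic streams. *APPROX-RANDOM*, 2022. arXiv:2107.13309.

[EZ06] M. Elkin and J. Zhang. Efficient algorithms for constructing $(1+\epsilon,\beta)$-spanners in the distributed and streaming models. *Distributed Computing*, 18(5), 2006.

[FKN21] A. Filtser, M. Kapralov, and N. Nouri. Graph spanners by sketching in dynamic streams and the simultaneous communication model. *SODA*, 2021.

[FWY20] M. Fernandez, D. P. Woodruff, and T. Yasuda. Graph spanners in the message-passing model. *ITCS*, 2020.

[GO16] V. Guruswami and K. Onak. Superlinear lower bounds for multipass graph processing. *Algorithmica*, 76(3), 2016.

[Gro09] A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. *STACS*, 2009.

[Hes03] W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.

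[Jay09] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.

[JST11] H. Jowhari, M. Sağlam, and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*, 2011.

[KS92] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 5(4), 1992.

[KW14] M. Kapralov and D. P. Woodruff. Spanners and sparsifiers in dynamic streams. *PODC*, 2014.

[RS78] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 18, 1978.

[TZ05] M. Thorup and U. Zwick. Approximate distance oracles. *J. ACM*, 52(1), 2005.

[TZ06] M. Thorup and U. Zwick. Spanners and emulators with sublinear distance errors. *SODA*, 2006.
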